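# Perfect Sampling Is as Easy as Approximate Sampling in a Data Stream

Claude

*Autonomous unpublished manuscript*

## Abstract

Jayaram and Woodruff showed that a coordinate of a turnstile stream $f$ can be drawn with probability proportional to $|f_i|^p$, up to error $1/\mathrm{poly}(n)$, in essentially the space needed for constant error. We prove that this holds, up to polylogarithmic factors, for every sampling problem of product form.

Let $p\in(0,2]$, divide $f$ into $m$ blocks, and let $w_i$ be the $p$-th moment of block $i$. Let $\mu$ be an *arbitrary* nonnegative function on subsets of $[m]$. The task is to draw a set $S$ with probability proportional to $\mu(S)\prod_{i\in S}w_i$, together with an $L_p$ sample from each block in $S$. Suppose some one-pass algorithm achieves variation distance $1/4$ with $s$ bits on instances of scale $n^{O(1)}$. We show that $\tilde O(s+1)$ bits then achieve distance $n^{-c}$ on instances of scale $n$. Nothing is assumed about $\mu$ or about how the first algorithm works.

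The proof characterizes the space complexity of all these problems. It is the least dimension of a random family of vectors whose $\ell_p$ Lewis weights dominate the marginals and covariances of the target distribution. As an application, a weighted random spanning tree of a turnstile graph stream on vertex set $V$ can be sampled perfectly in $\tilde O(|V|)$ bits.

## 1 Introduction

In the turnstile model, a vector $f$ receives additive updates of either sign, and an algorithm sees each update once. A basic task is $L_p$ sampling: output $i$ with probability $|f_i|^p/\|f\|_p^p$. The first samplers [MW10, AKO11, JST11] distorted each probability by a factor $1\pm\nu$ and used space polynomial in $1/\nu$. Jayaram and Woodruff [JW18] showed that this dependence is unnecessary for $p\le2$. Their *perfect* sampler has error $n^{-c}$ and nearly matches the lower bound for constant $\nu$.

Later work made the sampler fast [SWZ25, WZ26] and extended it to other functions of one coordinate [WXZ25]. Each of these results is a construction for a particular distribution. They leave open whether perfection is cheap because of a special property of $L_p$ sampling, or for a general reason. We study this question for random *sets* of coordinates.

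**Definition 1.** Let $\mu:2^{[m]}\to\mathbb R_{\ge0}$ be nonzero. For $v\in\mathbb R^m_{>0}$ put
$$g(v)=\sum_S\mu(S)\prod_{i\in S}v_i,\qquad \pi_v(S)=\frac{\mu(S)\prod_{i\in S}v_i}{g(v)}.$$
Let $f=(f_{il})$ have $m$ blocks, with *weights* $w_i=\sum_l|f_{il}|^p$. The distribution $\pi_f$ draws $S\sim\pi_w$. Then, independently for each $i\in S$, it outputs one coordinate $(i,l)$ with probability $|f_{il}|^p/w_i$.

An instance has *scale* $n$ if:

- $m$, the block length and the stream length are at most $n$;
- the updates are multiples of $1/n$ of magnitude at most $n$;
- the final weights lie in $[1/n,n]$.

$L_p$ sampling is the case $m=1$, $\mu(\emptyset)=0$. Other choices of $\mu$ give determinantal processes, spanning trees, matroid bases, matchings, and any two-state spin system whose external fields arrive in the stream. A block can be viewed as a set of parallel copies of one element. Empty blocks are accommodated by adding a tiny dummy coordinate.

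Repetition does not remove the bias of an approximate sampler. Sinclair and Jerrum [SJ89] reduce error for self-reducible problems, but by a long sequence of adaptive queries, which a single pass does not provide. Some structure is also necessary. A distribution that reveals a hard function of $f$ with probability $1/10$ is easy to approximate and hard to sample perfectly.

### 1.1 Our Contributions

We show that product form is all the structure one needs.

**Theorem 1.** *For every $p\in(0,2]$ and $c\ge1$ there is a constant $C$ such that the following holds for all $\mu$ and all $n\ge\max(m,2)$. Suppose a one-pass turnstile algorithm with $s$ bits, possibly using a random oracle, samples $\pi_f$ within variation distance $1/4$ on all instances of scale $n^C$. Then a one-pass algorithm with $C(s+1)\log^C n$ bits and no random oracle samples $\pi_f$ within distance $n^{-c}$ on all instances of scale $n$.*

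As in streaming lower bounds, algorithms are non-uniform, and space is the memory kept between updates. Since $\mu$ is an arbitrary table, we make no claim about running time.

Theorem 1 follows from a characterization. Section 2 defines a *certificate* for $\mu$. It assigns random vectors in $\mathbb R^D$ to the blocks, so that their Lewis weights bound the marginals and covariances of $\pi_v$.

- A certificate of dimension $D$ yields a perfect sampler with $\tilde O(D)$ bits (Theorem 2).
- Any $s$-bit approximate sampler yields a certificate of dimension $\tilde O(s+1)$ (Theorem 3).

Thus one algorithmic template is near-optimal for every $\mu$. Figure 1 compares this with earlier bounds.

| Distribution | Error | Space (bits) | Citation |
|---|---|---|---|
| $L_p$, $p\in(0,2)\setminus\{1\}$ | relative $\nu$ | $O(\nu^{-\max(1,p)}\log^2n)$ | [JST11] |
| $L_p$, $p\in(0,2)$ | $n^{-c}$ | $O(\log^2n(\log\log n)^2)$ | [JW18] |
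| $L_2$ | $n^{-c}$ | $O(\log^3n)$ | [JW18] |
| $L_p$, $p>2$ | $n^{-c}$ | $\tilde O(n^{1-2/p})$ | [WXZ25] |
| any $\mu$, $p\in(0,2]$ | $n^{-c}$ | $\tilde O$(space for error $1/4$) | this work |

*Figure 1: One-pass turnstile samplers. Earlier bounds are for constant failure probability.*

### 1.2 Applications

By Theorem 1, an algorithm designer only needs to achieve error $1/4$. In the other direction, a lower bound for perfect samplers may exploit events of polynomially small probability, and it then transfers to constant-error samplers. Certificates can also be written down directly, as in the following case.

**Corollary 1.** *Let a turnstile stream of polynomial length define polynomially bounded integers $f_e$ on the pairs of a vertex set $V$, with connected support. A spanning tree $T$ can be sampled with probability proportional to $\prod_{e\in T}f_e^2$, within distance $|V|^{-c}$, in one pass and $\tilde O(|V|)$ bits.*

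For $f_e\in\{0,1\}$ this is a uniform spanning tree of a dynamic graph. That special case can plausibly also be obtained by combining [KLMMS14] with [ALV22]. General weights require sampling exactly according to values that the algorithm never learns.

### 1.3 Our Techniques

**Sampling from Poisson counts.** Our sampler runs a Markov chain. Each step adds a fresh Poisson sample of the coordinates to the current set and resamples within the union. This is the domain sparsification walk of [AD20]. Anari, Liu and Vuong [ALV22] analyzed it at near-linear sample size for strongly Rayleigh distributions, where marginals concentrate under sparsification.

That concentration is not available for general $\mu$. We analyze an ideal chain that leaves a small fraction of every weight unsparsified, using an entropy argument in the style of [CE22, ALV22]. The ideal chain needs to know $w$. We therefore use Poisson atoms of several sizes, chosen so that the real and ideal chains match many moments, and show that their transitions nearly coincide. Moment matching of this kind is familiar from estimation lower bounds [WY16].

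**Poisson counts from a sketch.** We scale coordinates by the arrival times of Poisson processes, which is the limit of the duplication and exponential scaling of [JW18]. We learn the Lewis weights [CP15] by repeated refinement, as [KLMMS14] do for effective resistances. Approximate turnstile sampling by $\ell_p$ leverage scores, with the matrix itself in the stream, appears in [MO24].

Unbiased Taylor estimators, as in [WXZ25], make each acceptance probability exact. However, we extract about $D$ samples from $\tilde O(D)$ shared counters, so their errors are correlated. Least squares combined with random signs makes the acceptances jointly independent.

**The lower bound.** We first turn the given algorithm into a linear sketch, following the Fourier method of [HLY19, JLY26]; see also [LNW14]. We then run the sketch on a noisy input whose target distribution is correct on average. If $\pi_v$ had a large covariance in a direction that the sketch measures poorly, two inputs would have distant targets and indistinguishable sketches. Choosing the noise level requires a covariance bound in advance, so we start from a trivial bound and halve it $O(\log n)$ times.

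## 2 Preliminaries

The numbers $p$ and $c$ are constants, and $c$ is an integer. We take $n$ larger than a suitable constant, since otherwise we can store $f$. Put $U=n^{c+6}$. The notation $\tilde O$ hides powers of $\log n$. "With high probability" means with probability $1-n^{-c'}$, for a constant $c'$ as large as needed. Inequalities between vectors are coordinatewise, and $\theta(S)=\sum_{i\in S}\theta_i$.

**Fact 1 (matrix Bernstein [Tro12]).** *Let $X_i$ be independent $D\times D$ matrices with $0\preceq X_i\preceq rI$ and $\sum\mathbb EX_i\preceq\sigma I$. With probability $1-2De^{-t}$,*
$$\Big\|\sum(X_i-\mathbb EX_i)\Big\|=O(\sqrt{\sigma rt}+rt).$$
*By taking limits, the same holds for a sum over a Poisson process.*

### 2.1 Splitting and Controlling Rates

To *split* $\mu$, replace each element by copies. A set with at most one copy of each element inherits its value from $\mu$, and other sets get zero. Suppose the weights of the copies of $i$ sum to $v_i$. A sample is then obtained by drawing $S\sim\pi_v$ and choosing copies independently, in proportion to their weights. In particular, $\pi_f$ is a split distribution.

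**Fact 2.** *If the weights of the copies increase, so that their sums grow from $w$ to $w'$, the split distribution moves by at most $\sum_i(w_i'-w_i)/w_i'$ in variation distance.*

*Proof.* Treat each increase as a further copy. The sum bounds the probability of using such a copy. Conditioned on using none, the distribution is the old one. ∎

**Definition 2.** A vector $\kappa>0$ *controls* $\mu$ at $v$ if, for $S\sim\pi_v$, all $i$, and all $\theta\in\mathbb R^m$,
$$\Pr[i\in S]\le\kappa_iv_i,\qquad \operatorname{Var}\theta(S)\le\sum_i\kappa_iv_i\theta_i^2.$$
The first condition is equivalent to $\partial_ig(v)\le\kappa_ig(v)$.

**Fact 3.** *If $\kappa$ controls $\mu$ at $v$, it controls every splitting at any weights summing to $v$. Here each copy of $i$ receives the rate $\kappa_i$.*

*Proof.* The marginal bound is immediate. Let $\bar\theta_i$ and $\tau_i^2$ be the weighted mean and variance of $\theta$ over the copies of $i$. The total variance is
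$$\operatorname{Var}\bar\theta(S)+\sum_i\Pr[i\in S]\tau_i^2\le\sum_i\kappa_iv_i(\bar\theta_i^2+\tau_i^2).\qquad∎$$

### 2.2 Lewis Representations

A *representation* of dimension $D$ is a list of distributions $\nu_1,\dots,\nu_m$ on the unit ball of $\mathbb R^D$. For $M\succ0$, write $|a|_M=(a^\top M^{-1}a)^{1/2}$ and
$$\Phi_w(M)=\sum_iw_i\,\mathbb E_{a\sim\nu_i}\big[|a|_M^{p-2}aa^\top\big],\qquad K_i(M)=\mathbb E_{a\sim\nu_i}|a|_M^p .$$
Zero vectors contribute zero. The map $\Phi_w$ is monotone and homogeneous of degree $1-p/2$. At a fixed point, the numbers $w_iK_i(M)$ are the $\ell_p$ Lewis weights. If $\Phi_w(M)\preceq M$, taking traces gives $\sum_iw_iK_i(M)\le D$.

**Definition 3.** A random representation is a *certificate* for $\mu$ at scale $n$ if, for some integer $\Lambda=\tilde O(1)$, the following holds. For every $w\in[1/n,n]^m$, with probability at least $1-1/U$ there is a matrix $M^*\succeq n^{-O(1)}I$ such that

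1. $\Phi_w(M^*)\preceq M^*$, and
2. the rates $\Lambda(K_i(M^*)+1/U)$ control $\mu$ at every $v$ with $w/\log^2n\le v\le U$.

## 3 Sampling from Poisson Counts

This section shows that controlling rates are sufficient rates for sampling.

**Proposition 1.** *Let $W$ be large, $m\le W$, $w\in[1/W,W]^m$, and $k=\lceil10\log_2W\rceil$. Suppose $\kappa\ge1/W$ controls $\mu$ at every $v$ with $w/(2k)\le v\le W$. An algorithm that knows $\mu$ and $\kappa$ can sample $\pi_w$ within distance $O((1+\|w\|_1)/W)$. Its only access to $w$ is through $\mathrm{polylog}(W)$ independent vectors with independent entries $\mathrm{Poi}(\kappa_iw_i)$.*

We first remove the upper limit on $v$. Define $\mu'$ by its generating polynomial
$$g'(v)=\sum_S\mu(S)\prod_{i\in S}v_i\prod_{i\notin S}(1+v_i/W).$$
To sample from $\mu'$ at $v$, draw $S\sim\pi_{\bar v}$ with $\bar v_i=v_i/(1+v_i/W)$. Then add each other $i$ independently with probability $v_i/(W+v_i)$.

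If $v\ge w/k$, then $w/(2k)\le\bar v\le W$. By the law of total variance, $\kappa+1/W\le2\kappa$ controls $\mu'$ at $v$. Also $\mu'\ge\mu$ and $g'(w)\le e^{\|w\|_1/W}g(w)$, so the two distributions at $w$ differ by at most $\|w\|_1/W$. Replacing $(\mu,\kappa)$ by $(\mu',2\kappa)$, we may assume that
$$\kappa\text{ controls }\mu\text{ at every }v\ge w/k.\tag{1}$$

Let $B=C_1k^3$ for a large constant $C_1$, and put $\rho_i=B\kappa_i$. Figure 2 defines a chain for any *atom sizes* $x_1,\dots,x_k\in[0,1]$.

> **Resample$(S)$**
> 1. For each $i\in S$, choose $j(i)\in[k]$ uniformly.
> 2. Draw independent counts $y_{ij}=\mathbf 1[i\in S,\ j(i)=j]+\mathrm{Poi}(\rho_iw_i/(kx_j))$.
> 3. Put $v_i=\sum_jx_jy_{ij}/\rho_i$, where a term with $x_j=0$ is replaced by $w_i/k$.
> 4. Return a sample from $\pi_v$.
>
> *Figure 2: One step of the chain.*

The *real* chain uses $x_j=\sin^2(\pi(j-\frac12)/k)$. These sizes are at least $1/k^2$, so a step can be implemented by adding and thinning $\mathrm{poly}(k)$ of the given vectors. The *ideal* chain uses $x_j=\sin^2(\pi j/k)$. Here $x_k=0$, so always $v\ge w/k$.

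**Lemma 1.** *Started from a set maximizing $\mu$, the ideal chain is within distance $W^{-4}$ of $\pi_w$ after $O(\log^3W)$ steps.*

*Proof.* Split each $i$ into copies $b=(i,j)$ of weight $w_i/k$, and call the split distribution $\pi$. Let $\sigma$ be the law of the current state, with copies chosen uniformly. For $s\ge1$ and $j<k$, observe
$$y_b=\mathbf 1[b\in S]+\mathrm{Poi}(s\lambda_b),\qquad \lambda_b=\rho_iw_i/(kx_j).$$
Let $P_s,Q_s$ be the laws of $y$ under $\pi,\sigma$. Let $\pi^y,\sigma^y$ be the posteriors, with marginals $\pi^y_b,\sigma^y_b$.

The likelihood ratio for $b\in S$ is $y_b/(s\lambda_b)$. Hence $\pi^y$ is the split distribution with weights $v_b=x_jy_b/(s\rho_i)$ for $j<k$, and $w_i/k$ for $j=k$. So a step of the ideal chain observes $y$ at $s=1$ and samples the posterior. It follows that $\pi_w$ is stationary. By data processing, the divergence from $\pi_w$ after the step is at most $H(1)$, where
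$$H(s)=\mathrm{KL}(Q_s\|P_s),\qquad R(s)=\mathrm{KL}(\sigma\|\pi)-H(s)=\mathbb E_{y\sim Q_s}\mathrm{KL}(\sigma^y\|\pi^y).$$

We have
$$\tfrac d{ds}P_s(y)=\sum_b\lambda_b\big(P_s(y-e_b)-P_s(y)\big),\qquad \frac{s\lambda_bP_s(y-e_b)}{P_s(y)}=y_b-\pi_b^y,$$
and likewise for $Q_s$. Both laws are finite mixtures of shifted Poisson products, so we may differentiate termwise. This gives
$$R'(s)=\frac1s\,\mathbb E_{Q_s}\sum_b\Delta(y_b-\sigma_b^y,\ y_b-\pi_b^y),\qquad \Delta(\alpha,\beta)=\alpha\ln\frac\alpha\beta-\alpha+\beta\le\frac{(\alpha-\beta)^2}\beta.$$
Put $u=sB$ and $\mathcal Q=\sum_{b:y_b\ge1}(\sigma_b^y-\pi_b^y)^2/y_b$. By (1) and Fact 3, $\pi_b^y\le\kappa_iv_b\le y_b/u$. Therefore $R'(s)\le\frac{u}{s(u-1)}\mathbb E\mathcal Q$.

Let $\theta$ vanish on the $k$-th copies. Tilting $\pi^y$ by $e^{t\theta(S)}$ multiplies $v_b$ by $e^{t\theta_b}$ and keeps the total weights above $w/k$. The tilted variance of $\theta(S)$ is thus at most $\sum_b(y_b/u)e^{t\theta_b}\theta_b^2$. Integrating twice in $t$,
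$$\ln\mathbb E_{\pi^y}e^{\theta(S)-\mathbb E\theta(S)}\le\sum_b\frac{y_b}u(e^{\theta_b}-1-\theta_b).$$
Take $\theta_b=(\ln u)(\sigma_b^y-\pi_b^y)/y_b$, with $\theta_b=0$ when $y_b=0$. For $|t|\le1$ we have $u^t-1-t\ln u\le t^2u$, so the right side is at most $\mathcal Q$. The variational formula for relative entropy gives $\mathrm{KL}(\sigma^y\|\pi^y)\ge(\ln u-1)\mathcal Q$. Hence
$$R'(s)\le\frac{2R(s)}{s\ln(sB)},\qquad\text{and so}\qquad R(1)\ge\frac{R(s_0)}{\ln^2(s_0B)}\quad\text{for all }s_0\ge1.$$

The initial set has probability at least $W^{-3m}$. By stationarity, $\ln(\sigma/\pi)\le3W\ln W$ at every step, and the same bound holds for $\ln(Q_s/P_s)$. Take $s_0=W^{O(1)}$ large. Since $\lambda_b\ge W^{-2}$, Chebyshev's inequality shows that all ratios $y_b/(s_0\lambda_b)$ are $1\pm W^{-10}$, except with probability $W^{-10}$. On that event $\ln(Q_{s_0}/P_{s_0})=O(W^{-9})$. Thus $H(s_0)\le W^{-8}$.

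Each step therefore multiplies the excess of the divergence over $W^{-8}$ by at most $1-1/\ln^2(s_0B)$. Pinsker's inequality completes the proof. ∎

**Lemma 2.** *From any state $S$ with $\mu(S)>0$, the real and ideal transitions differ by at most $11m2^{-k}$ in variation distance.*

*Proof.* In both chains the $v_i$ are independent. With $\lambda=\rho_iw_i$, we can write $\rho_iv_i=Z+\mathbf 1[i\in S]x_{j(i)}$, where the $r$-th cumulant of $Z$ is $\frac\lambda k\sum_jx_j^{r-1}$.

For $r<k$, the function $\sin^{2r}\phi$ is a trigonometric polynomial of degree less than $k$ in $2\phi$. So $\sum_jx_j^r$ is the same for both choices of atom sizes, and the first $k-1$ moments of $v_i$ agree. Moreover, $\mathbb Ee^{t(Z-\lambda)}\le e^{\lambda t^2}$ for $|t|\le1$. In both chains this gives
$$\big(\mathbb E|v_i-w_i|^k\big)^{1/k}=O(k+\sqrt{k\lambda})/\rho_i.\tag{2}$$

Fix an event $E$, and let $g_E$ be the part of $g$ coming from sets in $E$. Write $\partial_T=\prod_{i\in T}\partial_i$, and define
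$$G(v)=\sum_{T\subseteq[m]}\Big(\frac{\partial_Tg(v)}{\prod_{i\in T}4\kappa_i}\Big)^k,\qquad h(v)=\frac{g(v)^{k-1}g_E(v)}{G(v)}.$$
For all $v\ge0$ we have $G(v)>0$ and $0\le h(v)\le1$. Also $h(v)\le\pi_v(E)$ whenever $g(v)>0$.

If $v\ge w/k$, then by (1), adding $1/\kappa_i$ to $v_i$ at most doubles $g$. Therefore
$$\frac{\partial_Tg(v)}{\prod_{i\in T}\kappa_i}\le g\Big(v+\sum_{i\in T}e_i/\kappa_i\Big)\le2^{|T|}g(v).$$
So $G\le(1+2^{-k})^mg^k$ at such $v$, and $h(v)\ge\pi_v(E)-m2^{-k}$. It now suffices to show that $\mathbb Eh$ differs by at most $10m2^{-k}$ between the chains.

Fix arbitrary nonnegative values for all coordinates except $i$. Let $v_i=w_i+z$ for complex $z$ with
$$|z|\le\varrho:=\frac{w_i+1/(4\kappa_i)}{8k}.$$
For $T\not\ni i$, the terms of $G$ indexed by $T$ and $T\cup\{i\}$ have the form $(\alpha+\beta z)^k$ and $(\beta/4\kappa_i)^k$, with $\alpha\ge\beta w_i\ge0$. Put $\gamma_T=\max(\alpha,\beta/4\kappa_i)$. Then $|\beta z|\le\gamma_T/(4k)$, so the pair changes by at most $(e^{1/4}-1)\gamma_T^k\le\gamma_T^k/3$. Hence $|G|$ stays above two thirds of its value at $z=0$, and that value is at least $\gamma_\emptyset^k$. The numerator of $h$ has modulus at most $e^{1/4}\gamma_\emptyset^k$. Thus $h$ is analytic and bounded by $2$ on the disc.

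By Cauchy's estimates, $h$ differs from its Taylor polynomial of degree $k-1$ by at most $5(2|z|/\varrho)^k$ for all real $z\ge-w_i$. For $|z|>\varrho/2$, this uses $0\le h\le1$ and a termwise bound on the polynomial. Since $\rho_i\varrho=(\lambda+B/4)/(8k)$, (2) bounds the expected remainder by $5\cdot2^{-k}$ when $C_1$ is large. The Taylor polynomial has the same expectation in both chains. Exchanging the $m$ coordinates one at a time proves the claim. ∎

Proposition 1 follows by coupling the two chains for $O(\log^3W)$ steps.

## 4 Poisson Counts from a Sketch

Fix a representation of dimension $D\le n^3$ and an instance of scale $n$.

**Lemma 3.** *For any constants $b,C_0$ there is a linear sketch with $\tilde O(D)$ counters of $O(\log n)$ bits that has the following property. Let $M$ be chosen independently of the sketch, with $n^{-b}I\preceq M\preceq n^bI$ and $\Phi_w(M)\preceq C_0M$. From $M$ and the sketch one can generate a Poisson process of pairs $((i,l),a)$ with intensity*
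$$\tfrac12|f_{il}|^p\,|a|_M^p\,\nu_i(da),$$
*up to an arbitrarily small inverse-polynomial variation distance.*

*Proof.* For each coordinate $(i,l)$, draw a Poisson process of points $e=(t_e,a_e)$ with intensity $dt\times\nu_i$ on $[0,T]\times\mathbb R^D$. Here $T$ is a large polynomial in $n$. Discard points with $a_e=0$, and put
$$z_e=f_{il}t_e^{-1/p},\qquad y_e=z_e|a_e|_M,\qquad u_e=M^{-1/2}a_e/|a_e|_M.$$
With high probability there are $n^{O(1)}$ points, and all $t_e^{-1}$ and $|y_e|$ are $n^{O(1)}$.

Suppose we retain each point independently with probability $\psi(y_e)$, where $\psi(y)=\frac12\exp(-|y|^{-p})$. Since $\int_0^\infty\frac12e^{-t/\lambda}dt=\lambda/2$, the retained points form the desired process, apart from the negligible truncation at $T$. It remains to simulate these coins.

Let $L$ be an integer that is a large constant multiple of $\log n$. Put $\eta=L^{-1-1/p}/2000$, and let $J$ be a large constant multiple of $L^2/\eta^2$. The sketch consists of $O(L)$ tables
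$$X=\sum_ez_ea_er_e^\top\in\mathbb R^{D\times J},$$
each with its own independent uniform vectors $r_e\in\{\pm J^{-1/2}\}^J$. The decoder can form $M^{-1/2}X=\sum_ey_eu_er_e^\top$.

For $y>0$, the expectation of $\sum_{|y_e|\ge y}u_eu_e^\top$ is at most $y^{-p}M^{-1/2}\Phi_w(M)M^{-1/2}\preceq C_0y^{-p}I$. By Fact 1, the sum itself is $O(y^{-p}+L)I$ with high probability. Apply this at $y=\eta$ and at all dyadic $y\in[n^{-O(1)},1]$. Smaller points contribute negligibly, so
$$\sum_{|y_e|\ge\eta}u_eu_e^\top\preceq O(\eta^{-p})I,\qquad \sum_{|y_e|\le1}y_e^2u_eu_e^\top\preceq O(L)I.\tag{3}$$

*Coarse recovery.* We maintain $\hat y$, supported on $\{e:|y_e|\ge\eta\}$, with $\|\hat y-y\|_\infty\le\delta$. Initially $\hat y=0$ and $\delta=2^{O(\log n)}\eta$. While $\delta\ge8\eta$, use a fresh table to compute
$$\tilde y_e=\hat y_e+u_e^\top\Big(M^{-1/2}X-\sum_{e'}\hat y_{e'}u_{e'}r_{e'}^\top\Big)r_e.$$
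The error is $\sum_{e'\ne e}(y-\hat y)_{e'}\langle u_e,u_{e'}\rangle\langle r_e,r_{e'}\rangle$. By (3) it is subgaussian with variance proxy $O(\delta^2\eta^{-p}+L)/J$. With high probability all errors are at most $\delta/10$.

Keep the entries with $|\tilde y_e|\ge3\delta/8$, set the others to zero, and halve $\delta$. This preserves the invariant. We finish with $\|\hat y-y\|_\infty\le4\eta$.

Let $\mathcal C=\{e:|\hat y_e|\ge L^{-1/p}\}$. Every other point has $|y_e|\le2L^{-1/p}$, so $\psi(y_e)\le e^{-L/4}$. We reject all of those points.

*Estimates with independent signs.* Take a fresh table and write $r_e=\epsilon_e\bar r_e$ for $e\in\mathcal C$, with independent uniform signs $\epsilon_e$. Let $V$ have columns $u_e\otimes\bar r_e$ for $e\in\mathcal C$.

The matrix $V^\top V$ has mean $I$. It is a sum of $J$ independent positive semidefinite matrices, each of norm $O(\eta^{-p})/J$ by (3). So with high probability $V^\top V\succeq I/2$. Least squares on $\mathcal C$ returns
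$$y_e+\epsilon_e\xi_e,\qquad \xi=(V^\top V)^{-1}V^\top\sum_{e'\notin\mathcal C}y_{e'}\,u_{e'}\otimes r_{e'}.$$
The vector $\xi$ does not depend on the signs $\epsilon$. The rows of $(V^\top V)^{-1}V^\top$ have norm at most $\sqrt2$. By (3), each $\xi_e$ is subgaussian with variance proxy $O(L/J)$, so with high probability $\|\xi\|_\infty\le4\eta$. Repeat with $L$ fresh tables to obtain estimates $y_e^{(1)},\dots,y_e^{(L)}$.

*The coins.* For $e\in\mathcal C$, the function $\psi$ extends analytically to the disc of radius $16\eta$ about $\hat y_e$. On this disc it differs from $\psi(\hat y_e)$ by at most $\psi(\hat y_e)/2$. Its Taylor coefficients therefore satisfy $|c_r|\le\frac12\psi(\hat y_e)(16\eta)^{-r}$ for $r\ge1$. Retain $e$ with probability
$$\sum_{r=0}^Lc_r\prod_{t=1}^r\big(y_e^{(t)}-\hat y_e\big).$$
Each factor has magnitude at most $8\eta$, so this number lies in $[0,3/4]$.

Condition on everything except the signs $\epsilon$ in these $L$ tables. The coin of $e$ depends only on its own signs, so the coins are independent. The expression is multilinear in the signs. Its mean is thus $\sum_{r\le L}c_r(y_e-\hat y_e)^r=\psi(y_e)\pm4^{-L}$, as required.

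*Precision.* Round the sketching matrix to a sufficiently small inverse polynomial. Coarse recovery tolerates errors up to $\delta/8$. Each retention probability changes by an arbitrarily small inverse polynomial. The counters then have $O(\log n)$ bits. ∎

**Lemma 4.** *Suppose $M^*\succeq n^{-O(1)}I$ and $\Phi_w(M^*)\preceq M^*$. From $\tilde O(1)$ independent sketches of Lemma 3, one can find with high probability a matrix $M\preceq8^{2/p}M^*$ that satisfies the hypotheses of that lemma.*

*Proof.* Choose $C_0\ge1$ with $(C_0+1)^{1-p/2}\le C_0$. Start from $M=n^{4/p}I$, for which $\Phi_w(M)\preceq M$.

In each round, draw $t=O(\log n)$ processes from fresh sketches. Let $\tilde\Phi$ be $2/t$ times the sum of $aa^\top/|a|_M^2$ over their points. Its mean is $\Phi_w(M)$, and by Fact 1 it lies between $\Phi_w(M)\pm M/8$. Set $M'=\tilde\Phi+M/4$. Then
$$\Phi_w(M)+M/8\preceq M'\preceq\Phi_w(M)+3M/8.$$
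If $\Phi_w(M)\preceq C_0M$, then $M'\preceq(C_0+1)M$. Hence
$$\Phi_w(M')\preceq(C_0+1)^{1-p/2}\Phi_w(M)\preceq C_0M'.$$
If $M\preceq\tau M^*$ with $\tau\ge8^{2/p}$, then
$$M'\preceq(\tau^{1-p/2}+3\tau/8)M^*\preceq(\tau/2)M^*.$$
So $O(\log n)$ rounds suffice. Each round changes $M$ by at most a constant factor, so $M$ stays polynomially bounded above and below. ∎

## 5 The Sampling Algorithm

**Theorem 2.** *If $\mu$ has a certificate of dimension $D\le n^3$ at scale $n$, then $\pi_f$ can be sampled within distance $n^{-c}$ in one pass and $\tilde O(D)$ bits, without a random oracle.*

> **Perfect Sampler**
> 1. Draw the representation. Maintain $\tilde O(1)$ independent sketches from Lemma 3.
> 2. After the stream, compute $M$ by Lemma 4. Put $W=U/n$ and $\kappa_i=\Lambda(8K_i(M)+1/W)$.
> 3. Split $\mu$ into coordinates, with weights $|f_{il}|^p+1/W$.
> 4. Run the algorithm of Proposition 1, using the unused sketches for its Poisson vectors.
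>
> *Figure 3: The main algorithm.*

*Proof.* Lemma 4 gives $8K_i(M)\ge K_i(M^*)$. Let $k$ be as in Proposition 1. Coordinate weights between $(|f_{il}|^p+1/W)/(2k)$ and $W$ have block sums between $w_i/\log^2n$ and $U$. By Definition 3 and Fact 3, Proposition 1 applies.

A Poisson vector with means $\kappa_i(|f_{il}|^p+1/W)$ is a sum of three independent parts:

- The part with means $8\Lambda K_i(M)|f_{il}|^p$ comes from $16\Lambda$ sketches.
- The part with means $\kappa_i/W$ is known and can be simulated.
- The remaining part has total mean at most $\Lambda n^2/W$, and we omit it.

By Fact 2, adding $1/W$ to the weights moves the target by at most $n^3/W$. The total error is $O(n^{-c-2})$.

We remove the random oracle by Newman's argument [New91]. The certificate bounds the marginals at $e^tw$ for $t\in[0,1]$. Integrating in $t$ gives $\ln\mathbb Ee^{|S|}\le2\Lambda(D+1)$. So we may discard outputs with more than $\tilde O(D)$ elements, at negligible cost.

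There are then $2^{\tilde O(D)}$ possible outputs and $2^{\mathrm{poly}(n)}$ final vectors. Apply Hoeffding's inequality and a union bound over all vectors and all sets of outputs. This shows that some list of $2^{\tilde O(D)}$ random strings reproduces every output distribution within $n^{-c-1}$. The algorithm stores a uniformly random index into this list. ∎

*Proof of Corollary 1.* Take $p=2$, one block per pair $e$, and $\mu$ the indicator of spanning trees. Block $e$ contains $f_e$ and a dummy coordinate $\delta=|V|^{-c-3}$. This is an instance of scale $\mathrm{poly}(|V|)$. Effective resistances are at most $|V|$, so a dummy is sampled with probability at most $\delta^2|V|^3$. Conditioned on sampling none, the distribution is the desired one.

Let $\nu_e$ be the point mass at $b_e$, the incidence vector of $e$ divided by $\sqrt2$, with one fixed vertex deleted. Put $\mathcal L_v=\sum_ev_eb_eb_e^\top$ and $M^*=\mathcal L_w$. Then $\Phi_w(M^*)=M^*\succeq\frac12\delta^2I$.

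By the transfer current theorem [BP93], $\pi_v$ is determinantal with kernel $\Pi_{ee'}=\sqrt{v_ev_{e'}}\,b_e^\top\mathcal L_v^{-1}b_{e'}$. Its covariance matrix is $\mathrm{diag}(\Pi)-\Pi\circ\Pi\preceq\mathrm{diag}(\Pi)$. For $v\ge w/\log^2n$ we have $\Pi_{ee}\le(\log^2n)K_e(M^*)v_e$. So this is a certificate of dimension $|V|-1$. ∎

## 6 Lower Bounds

**Theorem 3.** *There is a constant $C$ such that the following holds. Suppose an $s$-bit algorithm has error $1/4$ at scale $n^C$, and $d:=900(s+1)\le n^2$. Then $\mu$ has a certificate of dimension $\tilde O(d)$ at scale $n$.*

Theorem 1 follows from Theorems 2 and 3, since for $d>n^2$ we can store $f$. Throughout this section,
$$N=U^3,\qquad L=\lceil10\ln N\rceil,\qquad q=L^{-4},$$
and $o(1)$ refers to $n\to\infty$.

### 6.1 From Algorithms to Sketches

The following reduction uses the method of [HLY19, JLY26]. We prove the form that we need.

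**Lemma 5.** *There are a finitely supported random matrix $A$ with at most $d$ rows and a randomized decoder with the following property. For every real $f\in\mathbb R^{m\times N}$ with weights in $[1/N,N]$, the decoder samples $\pi_f$ within distance $1/3$ from $A$ and $Af$.*

*Proof.* Such vectors have $\|f\|_2\le r:=N^{1+1/p}$. Let $R=N^3$. Draw independent Gaussians $X_1,\dots,X_R\sim\mathcal N(0,\sigma_1^2I)$ and $G\sim\mathcal N(0,\sigma_0^2I)$ in $\mathbb R^{mN}$. Here $\sigma_1$ is a large constant multiple of $r$, and $\sigma_0$ is a sufficiently small inverse power of $N$. Put $Z=G-\sum_tX_t$.

Feed the algorithm the vectors $X_1,\dots,X_R,f+Z$, each rounded to multiples of $\sigma_0$. With probability $1-o(1)$ this is an instance of scale $n^C$, whose final vector is within $N^4\sigma_0$ of $f$ in each coordinate. Apply Fact 2 to the coordinatewise minimum of the two weight vectors. It shows that the output is within $1/4+o(1)$ of $\pi_f$.

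Let $\omega$ consist of the deterministic algorithm selected by the coins, together with its states after each of the first $R$ vectors. It takes finitely many values and does not depend on $f$. Given $\omega$:

- the $X_t$ are independent;
- each $X_t$ is a Gaussian conditioned on an event of some probability $e^{-\eta_t}$;
- the output is a function of $f+Z$.

Since a state has entropy at most $s$, we have $\mathbb E\eta_t\le s$. Call $\omega$ *good* if the average $\bar\eta$ is at most $100(s+1)$, and $Z$ lies in a fixed cube of side $N^{O(1)}$ with conditional probability $0.99$. For a large enough cube, $\omega$ is good with probability at least $0.98$. Fix a good $\omega$.

Let $\chi_t$ be the conditional characteristic function of $X_t$, and put $\Omega=\{\xi:\frac1R\sum_t|\chi_t(\xi)|\ge\frac12\}$. Greedily choose $\xi_1,\dots,\xi_K\in\Omega$, each at distance at least $3/\sigma_1$ from the span of its predecessors.

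For an unconditioned Gaussian $X$ and any phases $\phi_j$, put $Y_j=\cos(\langle\xi_j,X\rangle+\phi_j)$. Each $Y_j$ has conditional mean at most $e^{-9/2}$ given the preceding inner products. Hoeffding's lemma gives $\mathbb E\exp(\frac12\sum_jY_j)\le e^{0.131K}$. Now condition on the event defining $X_t$, choose the phases to match $\chi_t$, and apply Jensen's inequality:
$$\tfrac12\sum_j|\chi_t(\xi_j)|\le\eta_t+0.131K.$$
Averaging over $t$ gives $K\le9\bar\eta\le d$. Thus $\Omega$ lies within distance $3/\sigma_1$ of a subspace $\mathcal V$ of dimension at most $d$.

Let $y\perp\mathcal V$ with $\|y\|_2\le r$, and put $\varepsilon=3r/\sigma_1$. Then $|\langle\xi,y\rangle|\le\varepsilon$ on $\Omega$. Fix a real Schwartz function $\phi$ whose Fourier transform equals $1$ on $[-1,1]$. Let $F$ be the conditional density of $Z$, and define
$$\tilde F(x)=\int F(x-ty/\varepsilon)\phi(t)\,dt.$$
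Then $\|\tilde F(\cdot+y)-\tilde F\|_1\le\varepsilon\|\phi'\|_1$.

The Fourier transform of $F-\tilde F$ vanishes on $\Omega$. Elsewhere it is $O(2^{-R})e^{-\sigma_0^2\|\xi\|^2/2}$, by the arithmetic-geometric mean inequality. Hence $\|F-\tilde F\|_\infty=O(2^{-R}\sigma_0^{-mN})$, which integrates to $o(1)$ over any cube of side $N^{O(1)}$. So $Z+y$ and $Z$ are within distance $0.02$.

Let the rows of $A$ span $\mathcal V$, and take $A=0$ for bad $\omega$. We regard $\omega$ as part of $A$. The decoder samples $Z$ given $\omega$ and evaluates the output function on $Z$ plus the projection of $f$ onto $\mathcal V$. Its error is at most $1/4+0.04+o(1)$. ∎

Give the decoder the last coordinate of every block for free. Add rows and change basis so that the remaining columns $a_{il}\in\mathbb R^d$, $l<N$, satisfy $\sum_{i,l}a_{il}a_{il}^\top=I$. From now on, $l$ denotes a uniform element of $[N-1]$ when it appears inside a probability.

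### 6.2 The Rates of a Sketch

A random sketch may occasionally measure a block much more accurately than it usually does. To discount this, we define rates by quantiles.

Let $M=(M_A)$ be a tuple of positive definite matrices, one for each value of $A$. Abbreviate $|a_{il}|=|a_{il}|_{M_A}$. Let $\kappa_i(M)$ be the maximum of $1/U$ and the largest $x$ with $\Pr_{A,l}[|a_{il}|^p\ge x]\ge q$. Then
$$\Pr[|a_{il}|^p>\kappa_i]<q,\qquad\text{and}\qquad\Pr[|a_{il}|^p\ge\kappa_i]\ge q\ \text{ if }\kappa_i>1/U.\tag{4}$$
Define
$$\Psi_v(M)_A=\sum_i\frac{v_i}N\sum_{l<N}\max\big(\kappa_i(M),|a_{il}|^p\big)^{1-2/p}a_{il}a_{il}^\top.$$
This map is monotone, and $\Psi_v(tM)\preceq t^{1-p/2}\Psi_v(M)$ for $t\ge1$. As in [CP15], it is therefore a contraction in the complete metric $\min\{\ln t:M/t\preceq M'\preceq tM\}$. Call its fixed point $M(v)$, and put $\kappa(v)=\kappa(M(v))$. By monotone iteration, $\Psi_v(M)\preceq M$ implies $M(v)\preceq M$, and likewise with both inequalities reversed.

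Let $\tau=\lceil\log_2n\rceil$ and $\mathrm{Box}_t=[8^{-t}/U,\,8^tU]^m$. For $v,v'\in\mathrm{Box}_{\tau+2}$ and $t\ge1$, we have
$$v\ge v'/t\ \Rightarrow\ \kappa(v)\le t\kappa(v'),\qquad M_A(v)\succeq(\min_iv_i/N)^{2/p}I,\qquad \kappa_i(v)v_i\le n^4.\tag{5}$$
These hold for the following reasons.

- For the first, $\Psi_{v'}(t^{2/p}M(v))\preceq t^{2/p}M(v)$.
- For the second, $\Psi_v(I)\succeq(\min_iv_i/N)I$, so the stated multiple of $I$ lies below its image.
- For the third, the case $\kappa_i=1/U$ is immediate. Otherwise take the trace of $M_A^{-1}\Psi_v(M)_A=I$ and average over $A$. By (4), $d\ge q\kappa_iv_i/2$.

### 6.3 The Hard Distribution

Fix $v\in\mathrm{Box}_{\tau+1}$ and $L^3\le B\le n^2$. Put $\kappa=\kappa(v)$, $M=M(v)$ and $\rho_i=B\kappa_i$. By (5), $1/N\le\rho_iv_i\le n^6$.

For independent uniform $u_{il}\in[0,1]$, $l\in[N]$, define
$$\zeta_{il}=\beta_i+\min\Big(\frac{v_i}{NLu_{il}},\ \frac1{\rho_i}\Big).$$
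The constant $\beta_i$ is chosen so that $\mathbb E\zeta_{il}=v_i/N$. The minimum has mean $\frac{v_i}{NL}(1+\ln\frac{NL}{\rho_iv_i})\le\frac{v_i}{2N}$, so $v_i/(2N)\le\beta_i\le v_i/N$.

Call a coordinate *capped* if the minimum equals $1/\rho_i$. This has probability $\rho_iv_i/(NL)$. Given a *perturbation* $\delta$ with $|\delta_i|\le1/(2L)$, add $L\delta_i/\rho_i$ to every capped $\zeta_{il}$. This changes each $\zeta_{il}$ by a relative amount at most $L|\delta_i|$, and keeps it between $v_i/(2N)$ and $3/\rho_i$.

Let $f_{il}=\zeta_{il}^{1/p}\gamma_{il}$, where the $\gamma_{il}$ are independent centered Gaussians with $\mathbb E|\gamma_{il}|^p=1$. Write $V_i=\sum_l|f_{il}|^p$. To *plant* a set $S$, redraw $(u_{iN},f_{iN})$ for each $i\in S$ from its law reweighted by $|f_{iN}|^p$.

Given the $u_{il}$ and the last coordinates, $Af$ is a centered Gaussian. Its covariance is a fixed constant multiple of
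$$\Gamma=\sum_i\sum_{l<N}\zeta_{il}^{2/p}a_{il}a_{il}^\top.$$

**Lemma 6.** *Put $v_i'=v_i(1+\delta_i)$.*

*(a) Before planting, the $V_i$ are independent, with means $v_i'$ and variances $O(v_i/\rho_i)$. For any planted set, with probability $1-O(m/N)$ we have $v_i/4\le V_i\le2v_i+U$ for all $i$.*

*(b) Suppose the planted set has law $\pi_{v'}$. Given any subset of the $V_i$, its conditional law is $\pi_x$, where $x_i=V_i$ on that subset and $x_i=v_i'$ elsewhere. In particular, $\mathbb E\pi_V=\pi_{v'}$.*

*(c) With probability $1-o(1)$ over $A$ and $(u_{il})_{l<N}$, the following holds for all $\delta$. Every column with $|a_{il}|^p\le\kappa_i$ satisfies $a_{il}^\top\Gamma^{-1}a_{il}=O(L/B)\rho_i^{2/p}$.*

*Proof.* (a) The variance bound follows from $\zeta_{il}\le3/\rho_i$. The lower tail follows from $\zeta_{il}\ge v_i/(2N)$ and Chebyshev's inequality. For the upper tail, take a small constant $t>0$. An unplanted coordinate satisfies
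$$\mathbb Ee^{t\rho_i|f_{il}|^p}\le1+\tfrac32t\rho_i\mathbb E|f_{il}|^p.$$
For a planted coordinate this expectation is $O(1)$. Hence $\Pr[V_i>2v_i+U]=O(e^{-t\rho_iU})=O(e^{-tB})$.

(b) The summands of $V_i$ are i.i.d. Reweighting one of them by its value therefore reweights the law of $V_i$ by $V_i/v_i'$. So the joint law of $(S,V)$ is proportional to $\mu(S)\prod_{i\in S}V_i$ times the unplanted law of $V$. Integrate out the unobserved $V_i$.

(c) It suffices to treat $\delta=0$, since a perturbation changes $\Gamma$ by a constant factor. Put
$$s_{il}=\frac1{B\max(\kappa_i,|a_{il}|^p)},\qquad h_{il}=\frac{v_i}{NLs_{il}}.$$
If $h_{il}\le1$, then $\zeta_{il}^{2/p}\ge\mathbf 1[u_{il}\le h_{il}]\,s_{il}^{2/p}$. If $h_{il}>1$, then $\zeta_{il}\ge h_{il}s_{il}$, so $\zeta_{il}^{2/p}\ge h_{il}s_{il}^{2/p}$ deterministically.

By the fixed point equation, the resulting lower bound on $\Gamma$ has mean exactly $B^{1-2/p}M_A/L$. Each random term is at most $B^{-2/p}M_A$. Since $B\ge L^3$, Fact 1 gives $\Gamma\succeq B^{1-2/p}M_A/(2L)$ with probability $1-o(1)$. The claim follows. ∎

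### 6.4 The Rates Control $\mu$

We treat marginals first. Put $\Lambda_1=100L^3$.

**Lemma 7.** *For every $v\in\mathrm{Box}_{\tau+1}$ and every $i$, we have $\partial_ig(v)\le\Lambda_1\kappa_i(v)g(v)$.*

*Proof.* Suppose this fails at $v$ and $i$. Use the hard distribution with $B=L^3$ and $\delta=0$, and put $z=\rho_i^{-1/p}$.

Split off an extra copy $*$ of $i$, with fixed weight $z^p$. A sample at weights $(v,z^p)$ contains $*$ with probability greater than $100/101$. Draw such a sample and plant its elements other than $*$. As in Lemma 6(b), a sample at weights $(V,z^p)$ contains $*$ with expected probability greater than $0.99$.

Choose $l<N$ uniformly, and let $f'=f+ze_{il}$. By Markov's inequality, $|f_{il}|\le z/100$ with probability $1-o(1)$. In that case the new coordinate has weight at least $0.98z^p$, and the rest of its block has weight at most $V_i$. So on input $f'$, the decoder's output meets block $i$ exactly in $(i,l)$ with probability at least $0.97-1/3-o(1)$.

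On input $f$, the same event has probability at most $1/(N-1)$, because $f$ is independent of $l$.

Now condition on $A$, $l$, all the $u$'s and the last coordinates. The two sketches are Gaussians with the same covariance, whose means differ by $za_{il}$. By (4) and Lemma 6(c), $z^2a_{il}^\top\Gamma^{-1}a_{il}=O(L/B)$ except with probability $q+o(1)$. So the two experiments are within distance $o(1)$, a contradiction. ∎

Say that $\mathsf V(t,\Lambda)$ holds if $\operatorname{Var}_{\pi_v}\theta(S)\le\Lambda\sum_i\kappa_i(v)v_i\theta_i^2$ for all $\theta$ and all $v\in\mathrm{Box}_t$.

**Lemma 8.** *For $0\le t<\tau$ and $L^7\le\Lambda\le2nL^7$, $\mathsf V(t+1,\Lambda)$ implies $\mathsf V(t,\Lambda/2)$.*

*Proof.* Suppose not. Then there are $v\in\mathrm{Box}_t$ and $\theta$ such that, with $\kappa=\kappa(v)$,
$$\Lambda\sum_i\kappa_iv_i\theta_i^2=1,\qquad\operatorname{Var}_{\pi_v}\theta(S)>1/2.$$

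*Step 1: removing large entries.* By Lemma 7, adding $1/(\Lambda_1\kappa_i)$ to $v_i$ at most doubles $g$. Apply Lemma 7 at the new point, whose rates are at most $\kappa$ by (5). For $j\ne i$, this gives
$$\Pr[i,j\in S]\le2\Lambda_1^2\kappa_iv_i\kappa_jv_j.$$
Let $\theta'$ be the restriction of $\theta$ to its entries of magnitude above $L^{-2}$. Then
$$\mathbb E\theta'(S)^2\le\Lambda_1/\Lambda+2(L^2\Lambda_1/\Lambda)^2=o(1).$$
After deleting these entries, we have $\|\theta\|_\infty\le L^{-2}$, $\operatorname{Var}\theta(S)\ge1/4$, and $\Lambda\sum_i\kappa_iv_i\theta_i^2\le1$.

*Step 2: two distant targets.* Put $v_i^\pm=v_ie^{\pm20\theta_i}$ and $\pi^\pm=\pi_{v^\pm}$. Let $X=\theta(S)-\mathbb E\theta(S)$ under $\pi_v$, and let $F(x)=\ln\mathbb Ee^{xX}$. For an independent copy $X'$,
$$\sum_S\sqrt{\pi^+(S)\pi^-(S)}=\big(\mathbb E\cosh(20(X-X'))\big)^{-1/2}\le(1+400\operatorname{Var}X)^{-1/2}<0.1.$$
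So $\pi^+$ and $\pi^-$ are at distance at least $0.9$.

By $\mathsf V(t+1,\Lambda)$ and (5), $F''\le2$ on $[-60,60]$. Hence
$$1+\chi^2(\pi^-\|\pi^+)=e^{F(-60)+F(20)-2F(-20)}=O(1).$$

Take $B=L^2\Lambda$. Let $f^\pm$ be the hard inputs with perturbations $\delta_i=e^{\pm20\theta_i}-1$. In *both* inputs, plant a set drawn from $\pi^-$. By Lemma 6(b), the average block-level target of $f^-$ is $\pi^-$.

*Step 3: the average target of $f^+$ is within $o(1)$ of $\pi^+$.* Use the perturbation of $f^+$. Let $Q$ and $P$ be the laws of $V$ when the planted set is drawn from $\pi^-$ and from $\pi^+$, respectively. For an event $E$, put $\varphi(V)=\pi_V(E)$. Then $\mathbb E_P\varphi=\pi^+(E)$. By Cauchy–Schwarz and data processing,
$$|\mathbb E_Q\varphi-\mathbb E_P\varphi|^2\le\chi^2(\pi^-\|\pi^+)\operatorname{Var}_P\varphi.$$
It suffices to show that $\operatorname{Var}_P\varphi=o(1)$.

Reveal the $V_i$ in uniformly random order. By Lemma 6(b), the Doob martingale of $\varphi$ is $\pi_x(E)$, with $x$ as defined there. Let $c_i=\operatorname{Cov}_{\pi_x}(\mathbf 1_E,\mathbf 1_{i\in S})$ and $\alpha_i=\Pr_{\pi_x}[i\in S]$. Revealing $y=V_i/v_i^+$ changes the martingale by
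$$\frac{c_i(y-1)}{1-\alpha_i+\alpha_iy}.$$
The conditional law of $y$ is its unplanted law multiplied by this denominator. On the event $V_i\ge v_i/4$, the squared increment therefore contributes $O(c_i^2/(\rho_iv_i))$ in expectation.

Suppose the values revealed so far satisfy the bounds of Lemma 6(a). Then $x\in\mathrm{Box}_{t+1}$ and $\kappa(x)\le4\kappa$. Let $\vartheta_i=c_i/(\kappa_iv_i)$ on the unrevealed indices, and $\vartheta_i=0$ elsewhere. With $\Sigma=\sum_i\vartheta_ic_i$, the hypothesis $\mathsf V(t+1,\Lambda)$ gives
$$\Sigma=\operatorname{Cov}(\mathbf 1_E,\vartheta(S))\le\sqrt{\operatorname{Var}\vartheta(S)}\le\sqrt{8\Lambda\Sigma}.$$
So $\Sigma\le8\Lambda$. A step with $r$ unrevealed indices thus contributes $O(\Lambda/(Br))$. Violations of Lemma 6(a) contribute $O(m^2/N)$ in total. Summing over $r$,
$$\operatorname{Var}_P\varphi=O\big((1+\ln m)/L^2+m^2/N\big)=o(1).$$

Together with Step 2, this shows that the decoder's outputs on $f^-$ and $f^+$ are at distance at least $0.9-2/3-o(1)>0.2$.

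*Step 4: the sketches are indistinguishable.* Reveal $A$, the planted set, all the $u$'s, and the last coordinates. Only the data at the last coordinates have different laws under the two inputs.

For a planted index $i$, the density of $u_{iN}$ and the scale of $f_{iN}$ each change by a factor $1+O(L|\theta_i|)$. This costs $O(L^2\theta_i^2)$ in relative entropy. An unplanted index has such a cost only if its last coordinate is capped. Note that $\sum_i\rho_iv_i\theta_i^2\le L^2$. By Lemma 7, the total cost is $O(L^2\Lambda_1/\Lambda+L^3/N)=o(1)$.

Given the revealed data, the sketches are centered Gaussians with covariances proportional to $\Gamma^-$ and $\Gamma^+$. For $e=(i,l)$ with $l<N$, put $h_e=(\zeta_e^-)^{1/p}(\Gamma^-)^{-1/2}a_e$, so that $\sum_eh_eh_e^\top=I$. The relative change in covariance is $\sum_e\varepsilon_eh_eh_e^\top$. Here $\varepsilon_e=O(L|\theta_i|)=o(1)$ for capped $e$, and $\varepsilon_e=0$ otherwise. The relative entropy is therefore at most a constant times
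$$\Big\|\sum_e\varepsilon_eh_eh_e^\top\Big\|_F^2\le\sum_{e,e'}\varepsilon_e^2\langle h_e,h_{e'}\rangle^2=\sum_e\varepsilon_e^2\|h_e\|^2.$$

Always $\|h_e\|^2\le1$. On the event of Lemma 6(c), $\|h_e\|^2=O(L/B)$ unless $|a_e|^p>\kappa_i$. Capping is independent of $A$, and block $i$ has at most $\rho_iv_i/L$ capped coordinates in expectation. By (4), the expected relative entropy on that event is at most
$$O(L^2)\sum_i\theta_i^2\,\frac{\rho_iv_i}L\Big(q+\frac LB\Big)=O(L^3)\Big(q+\frac LB\Big)=o(1).$$
By Pinsker's inequality, the decoder's inputs are within distance $o(1)$. This contradicts Step 3. ∎

### 6.5 The Certificate

*Proof of Theorem 3.* Since $\theta(S)^2\le m\sum_{i\in S}\theta_i^2$, Lemma 7 gives $\mathsf V(\tau,2^\tau L^7)$. Applying Lemma 8 a total of $\tau$ times gives $\mathsf V(0,L^7)$.

Fix $w\in[1/n,n]^m$ and put $\kappa=\kappa(w)$. By (5) and Lemma 7, the rates $(L^7\log^2n)\kappa$ control $\mu$ at every $v$ with $w/\log^2n\le v\le U$. It remains to realize $\kappa$ by a representation that does not depend on $w$.

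Draw $R=L^6$ independent copies $A_1,\dots,A_R$ of $A$. Let $\nu_i$ be the law of
$$a=R^{-1/2}(a^{(1)},\dots,a^{(R)}),$$
where $a^{(r)}$ is an independent uniform column $a_{il}$, $l<N$, of $A_r$. This representation has dimension $dR\le n^3$.

Put $M_r=M_{A_r}(w)$ and $M_0=R^{-1}\mathrm{diag}(M_1,\dots,M_R)$. Then
$$|a|_{M_0}^2=\sum_r|a^{(r)}|_{M_r}^2,\qquad aa^\top\preceq\mathrm{diag}_r\big(a^{(r)}a^{(r)\top}\big).$$

Suppose $\kappa_i>1/U$. Let $q_{ir}$ be the fraction of columns in block $i$ of $A_r$ with $|a_{il}|_{M_r}^p\ge\kappa_i$. By (4) and a Chernoff bound, with probability $1-me^{-L^2/8}\ge1-1/U$ we have $\sum_rq_{ir}\ge L^2/2$ for all such $i$. On this event,
$$\Pr_{a\sim\nu_i}\big[|a|_{M_0}^p<\kappa_i\big]\le e^{-L^2/2}.\tag{6}$$

We now bound $\Phi_w(M_0)$ in two parts.

- If $|a|_{M_0}^p\ge\kappa_i$, then $|a|_{M_0}^{p-2}\le\max(\kappa_i,|a^{(r)}|_{M_r}^p)^{1-2/p}$ for every $r$. By the fixed point equations, these vectors contribute at most $2\,\mathrm{diag}(M_r)=2RM_0$.
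- Otherwise $|a|_{M_0}^{p-2}aa^\top\preceq\kappa_iM_0$. By (5) and (6), these vectors contribute at most $(n^2/U+n^5e^{-L^2/2})M_0\preceq M_0$.

So $M^*=(3R)^{2/p}M_0$ satisfies $\Phi_w(M^*)\preceq M^*$. By (5), $M^*\succeq n^{-O(1)}I$. By (6), $\kappa_i\le6RK_i(M^*)+1/U$ for every $i$. Thus the representation is a certificate, with $\Lambda=O(L^{13}\log^2n)$. ∎

## 7 Conclusion

For every product-form distribution and every $p\in(0,2]$, constant error and inverse-polynomial error have the same one-pass turnstile space complexity, up to polylogarithmic factors and a polynomial change of scale. Both are determined by the dimension of a Lewis certificate.

Several questions remain. We have not optimized the logarithmic factors, and for $m=1$ the bounds of [JW18] are much sharper. Our reduction is non-uniform, and it is open whether a time-efficient approximate sampler yields a time-efficient perfect one. Finally, our proof uses the monotonicity of the Lewis map, which fails for $p>2$. We do not know whether Theorem 1 holds in that range.
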